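\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newcommand{\ff}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\net}{\mathrm{net}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Exact Price of Fairness \\ for Every Family of Demand Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A limited resource is divided among groups with random demands, and the chance of being served may differ between groups by at most $\alpha$. Donahue and Kleinberg~[FAT*'20] asked how much utilization this requirement costs under different demand distributions. We give an exact formula for the worst-case Price of Fairness (PoF) of every family of distributions, for every $\alpha$. Two demand distributions at a single source always give the worst case, even when arbitrarily many groups are supplied through an arbitrary polymatroid network. It follows that perfect fairness has a bounded price if and only if the family satisfies a uniform lower tail inequality. We find this price for log-concave demands (about $1.181$), for demands with a bounded coefficient of variation, and, asymptotically, for binomial, normal and Poisson demands. We also solve the log-concave case when stock can be shared over a network after the demands are seen. There the price rises to about $1.196$.
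\end{abstract}

\section{Introduction}

Doctors, generators and relief supplies often have to be assigned to communities before anyone knows how many people will need them. An efficient assignment favors communities whose needs are predictable, so it can be unfair to the others. Elzayn {\em et al.}~\cite{Elzayn} modeled this situation with $K$ groups, each having a random number of candidates for a resource of total size $R$. In the spirit of equality of opportunity~\cite{Hardt}, they called an allocation $\alpha$-fair when a candidate's chance of being served varies by at most $\alpha$ across groups. Their main subject was learning. For the case where the resource reaches only true candidates, they measured the Price of Fairness on data but left its theory open.

Donahue and Kleinberg~\cite{DK} took up this question for known distributions, with the per-person notion of fairness that we also use. For divisible resources they proved that PoF is at most $1/\alpha$, and that it is unbounded at $\alpha=0$. They showed that it equals 1 when all demands are rescalings of one distribution, and that it is bounded for power laws when the number of groups is fixed. Mettanant and Fakcharoenphol~\cite{MF} then identified a useful sufficient condition. If each demand falls to $1-\epsilon$ times its mean with probability at most $\delta$, allocating in proportion to the means is $(\epsilon+\delta)$-fair and loses at most an $\epsilon+\delta$ fraction of the utilization.

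This paper determines the worst-case PoF of an arbitrary family $\ff$ of distributions. We define an explicit quantity $\rho_\alpha(X,Y)$ for two demands normalized to mean 1, and prove (Theorem~\ref{thm:main}) that the worst case over all instances built from $\ff$ is
\[
\sup_{X,Y}\rho_\alpha(X,Y),
\]
where $X$ and $Y$ range over the normalized members of $\ff$. The value does not change if the common source is replaced by a capacitated flow network with many sources, or by any polymatroid. One consequence is a converse to the approach of~\cite{MF}: the price of perfect fairness is bounded on $\ff$ exactly when $\ff$ satisfies their lower tail inequality for some $\epsilon,\delta<1$. The formula can also be evaluated. At $\alpha=0$ we obtain the following worst-case values, with no restriction on the number of groups.

\begin{center}
\begin{tabular}{ll}
\hline
Demands & Worst-case PoF \\
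\hline
log-concave, or increasing hazard rate & $\max_{0<t<1} (1-(1-t)^2e^t)/t\approx 1.181$ \\
coefficient of variation at most $\sigma$, where $\sigma\geq 0.211$ & $1+\sigma^2$ \\
coefficient of variation at most $\sigma$, as $\sigma\to0$ & $1+(1+o(1))\,\sigma/\sqrt{27}$ \\
Poisson or binomial with means at least $m$, as $m\to\infty$ & $1+(\gamma+o(1))/\sqrt m$, \ $\gamma\approx0.094$ \\
\hline
\end{tabular}
\end{center}

Networks do matter if stock can be moved after the demands are observed, as in the flexible production systems of Lyu {\em et al.}~\cite{Lyu}. For independent log-concave demands we find the exact worst case over all such networks and for all $\alpha$ (Theorem~\ref{thm:share}). This needs a different argument, and we do not have a formula for general families in that model.

Our main theorem is modeled on Roughgarden's theorem that the price of anarchy in routing depends on the class of latency functions and not on the network~\cite{Roughgarden}. For fairness, the tight bounds of Bertsimas, Farias and Trichakis~\cite{BFT} and of Cao, Ding and Granot~\cite{CDG} concern arbitrary convex utility sets, and they deteriorate as the number of players grows. Bachmat and Livni Navon~\cite{BL} show that equal opportunity can have an unbounded price in a related prediction model. These results do not give the price for a prescribed family of demands. Our network allocation uses the progressive filling method associated with Megiddo~\cite{Megiddo} and Fujishige~\cite{Fujishige}; what we add is the path along which the groups are filled.

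Section~\ref{sect:def} sets up the model, and Section~\ref{sect:examples} explains the idea with examples. Section~\ref{sect:general} proves the formula, and Section~\ref{sect:specific} evaluates it. Section~\ref{sect:share} treats shared stock. Decimal constants are numerical evaluations of exact expressions.

\section{Problem definitions and review of earlier results}
\label{sect:def}

Group $i\in[K]$ has a random demand $C_i\geq0$ with mean $\mu_i\in(0,\infty)$. Independence is not needed until Section~\ref{sect:share}. The resource is divisible, and $\alpha\in[0,1)$ throughout. When group $i$ receives $v_i$ units, its {\em availability} and the total {\em utilization} are
\[
q_i(v_i):=\frac{\E[\min(C_i,v_i)]}{\mu_i},\qquad U(\vv):=\sum_i\mu_iq_i(v_i).
\]
In the {\em single-source} model of~\cite{DK}, an allocation is a vector $\vv\geq0$ with $\sum_iv_i=R$, where $R>0$. It is {\em $\alpha$-fair} if $q_i(v_i)\leq q_j(v_j)+\alpha$ for all $i,j$. Let $\OPT$ be the largest utilization of any allocation. The Price of Fairness of the instance is
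\[
\PoF(\alpha):=\frac{\OPT}{\sup\{U(\vv):\vv\text{ is an $\alpha$-fair allocation}\}}.
\]

More generally, a {\em supply network} is a nondecreasing submodular function $f$ on subsets of $[K]$, with $f(\emptyset)=0$ and $f([K])=R$. Write $\vv(S)=\sum_{i\in S}v_i$. An allocation is now a vector $\vv\geq0$ with
\[
\vv(S)\leq f(S)\ \text{ for all } S,\qquad \vv([K])=R.
\]
For example, $f(S)$ can be the maximum flow from a set of sources to the groups in $S$~\cite{Megiddo}. This covers transport capacities and compatibility constraints such as those between blood types.

A network can make equal availabilities impossible, so we compare groups whenever the planner could favor one over the other. An allocation is $\alpha$-fair if $q_i(v_i)\leq q_j(v_j)+\alpha$ whenever moving some positive amount from $i$ to $j$ gives another allocation. A single source is the case $f(S)=R$ for all $S\neq\emptyset$. There a move from $i$ is possible unless $v_i=0$, so the two definitions agree.

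For a nonempty family $\ff$ of distributions, let $\PoF_\alpha(\ff)$ be the supremum of $\PoF(\alpha)$ over all $K$, all $R$ and all single-source instances with demands from $\ff$. Let $\PoF^{\net}_\alpha(\ff)$ be the supremum over all supply networks as well. The {\em shape} of a demand $C$ is the distribution of $C/\E[C]$. The constant shape is denoted by $\one$.

Following~\cite{MF}, a demand $C$ satisfies the {\em $(\epsilon,\delta)$-lower deviation inequality}, for $0<\epsilon,\delta<1$, if
\[
\Pr[C\leq(1-\epsilon)\E[C]]\leq\delta.
\]
The earlier general bounds, both for a single source, are as follows.

\begin{theorem}[Theorems 1 and 2 of~\cite{DK}]
For $\alpha>0$, $\PoF(\alpha)\leq1/\alpha$. If all demands have the same shape, with a positive density, then $\PoF(0)=1$.
\end{theorem}

\begin{theorem}[Theorem 2 of~\cite{MF}]
\label{thm:MF}
If all demands satisfy the $(\epsilon,\delta)$-lower deviation inequality and $\epsilon+\delta\leq\alpha$, then $\PoF(\alpha)\leq1/(1-\alpha)$.
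\end{theorem}

\section{Illustrative examples}
\label{sect:examples}

Let one group have constant demand $3/2$, let another have exponential demand with mean 1, and let $R=0.9+\ln2.5$. The $0$-fair allocation is $(0.9,\ln 2.5)$. It gives both groups availability $0.6$ and has utilization $1.5$. The efficient allocation serves the first group in full and has utilization $2.5-0.4e^{0.6}\approx1.771$. The ratio is about $1.1808$. We shall see that no instance with log-concave demands, on any supply network, is worse than about $1.1810$.

To see why two groups can settle the general case, imagine that the resource is sold at price $\lambda$ and that a group earns 1 for each candidate served. An efficient allocation arises when each group buys the amount that maximizes its profit. Now raise the reward to $\rho>1$. Each group then has a whole interval of availabilities at which it earns at least its old profit. If some window of width $\alpha$ meets all these intervals, a subsidy by the factor $\rho$ pays for fairness. For intervals on a line, such a window exists as soon as it exists for every two of them. This is the one-dimensional case of Helly's theorem.

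Some restriction on the supply constraints is necessary. Consider $n$ links of capacity 1. Each link has its own group with constant demand 1, and a further group with constant demand $M$ needs all $n$ links at once. Equal availabilities give utilization at most $(n+M)/(1+M)$, while $n$ is achievable. So without submodularity even constant demands have an unbounded price.

\section{General families and fairness analysis}
\label{sect:general}

For a shape $X$, let $g_X(x)=\E[\min(X,x)]$. This function is concave, with right derivative $\Pr[X>x]$. The {\em cost} of availability $q\in[0,1]$ is
\[
c_X(q):=\inf\{x\geq0:g_X(x)\geq q\}.
\]
It is convex, finite on $[0,1)$, and continuous as a map into $[0,\infty]$. Also $c_X(0)=0$, and all its slopes are at least 1. The {\em profit} at price $\lambda\in[0,1]$ is the newsvendor value
\[
\pi_X(\lambda):=\sup_{x\geq0}\bigl(g_X(x)-\lambda x\bigr)=\sup_{0\leq q<1}\bigl(q-\lambda c_X(q)\bigr).
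\]
It is continuous and nonincreasing, with $\pi_X(0)=1$ and $0\leq\pi_X(\lambda)\leq1-\lambda$. It is positive exactly when $\lambda<\Pr[X>0]$. For $\lambda>0$ it equals $q-\lambda c_X(q)$ for some $q\in[0,1]$, which we call an {\em optimal level}.

Our formula uses the quantities
\begin{equation}
\label{eq:rho}
\begin{split}
r_X(\lambda,q)&:=\frac{\pi_X(\lambda)+\lambda c_X(q)}{q},\\
\rho_\alpha(X,Y)&:=\sup_{0<\lambda<1}\ \inf_{\substack{p,q\in[0,1]\\|p-q|\leq\alpha}}\ \max\{r_X(\lambda,p),\,r_Y(\lambda,q)\}.
\end{split}
\end{equation}
Here $0/0=1$, and a positive number divided by 0 is $\infty$. Thus $r_X\geq1$.

Given $\rho>1$, put
\[
\varphi_X(\lambda,q):=\rho q-\lambda c_X(q)-\pi_X(\lambda),\qquad
I_X(\lambda):=\{q\in[0,1]:\varphi_X(\lambda,q)\geq0\},
\]
with $I_X(0)=[1/\rho,1]$. For $\lambda>0$, the set $I_X(\lambda)$ is a compact interval containing every optimal level, and it equals $\{q:r_X(\lambda,q)\leq\rho\}$. Two facts follow directly.
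\begin{enumerate}
\item[(A)] If $\rho>\rho_\alpha(X,Y)$, then $I_X(\lambda)$ and $I_Y(\lambda)$ are at distance at most $\alpha$ for every $\lambda\in(0,1)$.
\item[(B)] If $\rho<\rho_\alpha(X,Y)$, then their distance exceeds $\alpha$ for some $\lambda\in(0,1)$.
\end{enumerate}

\subsection{Fairness}

Different parts of a network will face different prices. We therefore need a choice of availabilities that moves monotonically with the price.

\begin{lemma}
\label{lemma:monotone}
The function $\ell_X(\lambda):=\min I_X(\lambda)$ is continuous and nonincreasing on $[0,1]$, with $\ell_X(0)=1/\rho$ and $\ell_X(1)=0$.
\end{lemma}
\begin{proof}
We omit the subscript. The end values are immediate. Let $\lambda<\lambda'$, let $p=\ell(\lambda)$, and let $q$ be an optimal level at $\lambda'$. If $q\leq p$, then $\ell(\lambda')\leq p$. Otherwise $c(p)\leq c(q)<\infty$, and
\[
\rho p-\lambda'c(p)\geq\pi(\lambda)-(\lambda'-\lambda)c(q)\geq q-\lambda'c(q)=\pi(\lambda').
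\]
Again $\ell(\lambda')\leq p$. So $\ell$ is nonincreasing, and in particular $\ell\leq1/\rho<1$.

The function $\varphi$ is continuous on $[0,1]\times[0,1)$. If $\lambda_n\to\lambda$, every limit point of $\ell(\lambda_n)$ thus lies in $I(\lambda)$, and $\liminf\ell(\lambda_n)\geq\ell(\lambda)$. Suppose that $\lambda<\rho\Pr[X>0]$. Then
\[
\sup_{q<1}\varphi(\lambda,q)=\rho\,\pi(\lambda/\rho)-\pi(\lambda)>0.
\]
By concavity, $\varphi(\lambda,q)>0$ for all $q$ slightly above $\ell(\lambda)$. Each such $q$ lies in $I(\lambda_n)$ for large $n$, so $\limsup\ell(\lambda_n)\leq\ell(\lambda)$. In the remaining case $\lambda>\Pr[X>0]$, and both $\pi$ and $\ell$ vanish near $\lambda$.
\end{proof}

Fix an instance on a supply network $f$, with shapes $X_1,\ldots,X_K$, and a number $\rho>\max_{i,j}\rho_\alpha(X_i,X_j)$. We abbreviate the subscript $X_i$ to $i$. At time $s\in[0,3]$, define the price $\lambda(s)=\max(1-s,0)$, the targets
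\[
t_i(s):=\begin{cases}
\max\bigl\{\ell_i(1-s),\ \max_j\ell_j(1-s)-\alpha\bigr\} & 0\leq s\leq1,\\
1/\rho+(s-1)(1-1/\rho) & 1\leq s\leq2,\\
1 & 2\leq s\leq3,
\end{cases}
\]
and the requests
\[
d_i(s):=\mu_ic_i(t_i(s))+R\max(s-2,0).
\]
By Lemma~\ref{lemma:monotone}, $t_i$ and $d_i$ are continuous and nondecreasing, with $d_i(0)=0$ and $R<d_i(3)\leq\infty$. Whenever $d_i(s)$ is finite, it gives group $i$ availability $t_i(s)$. At any one time, the targets differ by at most $\alpha$.

Call a set $S$ {\em tight} if $\vv(S)=f(S)$. Let $s$ increase from 0, and keep $v_i=d_i(s)$ until the first time $s_i$ at which $i$ belongs to a tight set. From then on, freeze $v_i$. By continuity no constraint is ever violated, and every group freezes before time 3. We call the result the {\em descending-price allocation}.

\begin{lemma}
\label{lemma:fair}
The result $\vv$ is an $\alpha$-fair allocation, and every set $S_s=\{i:s_i\leq s\}$ is tight for it.
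\end{lemma}
\begin{proof}
The set $S_s$ is the union of the sets that are tight at time $s$. By submodularity, a union of tight sets is tight. It stays tight because its members are frozen. In particular $[K]$ is tight, so $\vv$ is an allocation.

Consider groups $i$ and $j$. If $s_i>s_j$, the tight set $S_{s_j}$ contains $j$ but not $i$, so nothing can be moved from $i$ to $j$. If $s_i\leq s_j$, then
\[
q_i(v_i)=t_i(s_i)\leq t_i(s_j)\leq t_j(s_j)+\alpha=q_j(v_j)+\alpha.\qedhere
\]
\end{proof}

When $\alpha=0$, all targets coincide. The procedure is then ordinary max-min filling of the availabilities, and its output does not depend on $\rho$.

\subsection{Utilization}

\begin{lemma}
\label{lemma:util}
The descending-price allocation satisfies $\rho\,U(\vv)\geq\OPT$.
\end{lemma}
\begin{proof}
For $0<\lambda<1$, fact (A) gives $\ell_j(\lambda)-\alpha\leq\max I_i(\lambda)$ for all $i,j$. Hence $t_i(s)\in I_i(\lambda(s))$ for $0<s<1$. This also holds at $s=0$, where $t_i=0$, and for $s\geq1$, where $t_i\geq1/\rho$. Let $\lambda_i=\lambda(s_i)$, and let $\vv^*$ be any allocation. Then
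\begin{equation}
\label{eq:profit}
\rho\,\mu_iq_i(v_i)-\lambda_iv_i\ \geq\ \mu_i\pi_i(\lambda_i)\ \geq\ \mu_iq_i(v_i^*)-\lambda_iv_i^*.
\end{equation}
For $0<\theta\leq1$, the set $\{i:\lambda_i\geq\theta\}=S_{1-\theta}$ is tight for $\vv$. Therefore
\[
\sum_i\lambda_iv_i^*=\int_0^1\vv^*(S_{1-\theta})\,d\theta\leq\int_0^1f(S_{1-\theta})\,d\theta=\sum_i\lambda_iv_i.
\]
Summing~\eqref{eq:profit} over $i$ now gives $\rho\,U(\vv)\geq U(\vv^*)$.
\end{proof}

The next lemma shows that nothing was lost in this argument.

\begin{lemma}
\label{lemma:lower}
Let $1<\rho<\rho_\alpha(X,Y)$. There is a nonempty open interval $J\subset(0,\infty)$ with the following property. Take any groups of shape $X$ with total mean $M_X$ and any groups of shape $Y$ with total mean $M_Y$, where $M_X/M_Y\in J$. Then, for some $R$, the single-source instance has $\PoF(\alpha)>\rho$.
\end{lemma}
\begin{proof}
Take $\lambda$ from fact (B). After exchanging $X$ and $Y$ if necessary, there is $t$ with
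\[
\max I_Y(\lambda)<t,\qquad t+\alpha<\min I_X(\lambda).
\]
Both $t$ and $t+\alpha$ lie in $(0,1)$. The concave function $\varphi_X(\lambda,\cdot)$ is negative at $t+\alpha$ and nonnegative somewhere to the right. The concave function $\varphi_Y(\lambda,\cdot)$ is negative at $t$ and nonnegative somewhere to the left. Their supporting lines at these points give $A,B,\eta>0$ such that, for all $p,q\in[0,1]$,
\[
\varphi_X(\lambda,p)\leq-\eta+A(p-t-\alpha),\qquad
\varphi_Y(\lambda,q)\leq-\eta-B(q-t).
\]

Let $R$ be the amount needed to put every group at an optimal level for the price $\lambda$. It is positive because $\min I_X(\lambda)>0$, and
\[
\OPT\geq M_X\pi_X(\lambda)+M_Y\pi_Y(\lambda)+\lambda R.
\]
Let $\vv$ be any $\alpha$-fair allocation, and let $q$ be the least availability among the groups of shape $Y$. Every group of shape $X$ has availability at most $q+\alpha$. Since $v_i\geq\mu_ic_i(q_i(v_i))$,
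\[
\begin{split}
\rho\,U(\vv)-\OPT&\leq\sum_i\mu_i\varphi_i(\lambda,q_i(v_i))\\
&\leq-\eta(M_X+M_Y)+(AM_X-BM_Y)(q-t)\\
&\leq-\eta(M_X+M_Y)+|AM_X-BM_Y|.
\end{split}
\]
The last expression does not depend on $\vv$, and it is negative when $M_X/M_Y$ is close enough to $B/A$.
\end{proof}

\subsection{The exact value of PoF}

Lemmas~\ref{lemma:fair} and~\ref{lemma:util} bound the PoF of any network instance by $\max_{i,j}\rho_\alpha(X_i,X_j)$. In Lemma~\ref{lemma:lower}, we can reach a ratio in $J$ by taking suitably many copies of any two demands with shapes $X$ and $Y$. If demands may be rescaled, one copy of each suffices. This proves our main theorem.

\begin{theorem}
\label{thm:main}
For every family $\ff$ of demand distributions and every $\alpha\in[0,1)$,
\[
\PoF^{\net}_\alpha(\ff)=\PoF_\alpha(\ff)=\sup_{X,Y}\rho_\alpha(X,Y),
\]
where $X$ and $Y$ range over the shapes of members of $\ff$. Single-source instances that use only two distributions approach this value. If $\ff$ is closed under scaling, single-source instances with only two groups do.
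\end{theorem}

In particular, the results on $\PoF_\alpha(\ff)$ below hold for all supply networks too. We first decide when the price is finite.

\begin{corollary}
\label{cor:finite}
$\PoF_0(\ff)<\infty$ if and only if there are $\epsilon,\delta\in(0,1)$ such that every member of $\ff$ satisfies the $(\epsilon,\delta)$-lower deviation inequality.
\end{corollary}
\begin{proof}
Suppose that the inequality holds, and let $\eta=(1-\epsilon)(1-\delta)$. As in~\cite{MF}, every shape has $g_X(1)\geq\eta$. So $c_X(\eta)\leq1$ and $r_X(\lambda,\eta)\leq1/\eta$. Take $p=q=\eta$ in~\eqref{eq:rho}.

Otherwise, for each $n\geq2$ some shape $Y_n$ has $\Pr[Y_n\leq1/n]>1-1/n$. Then $g_{Y_n}(x)\leq(1+x)/n$, so $c_{Y_n}(q)\geq nq-1$. Fix a shape $X$ of the family and $\lambda\in(0,1)$ with $\pi_X(\lambda)>0$. If $q\leq2/n$, then $r_X(\lambda,q)\geq n\pi_X(\lambda)/2$. If $q>2/n$, then $r_{Y_n}(\lambda,q)\geq n\lambda/2$. Thus $\rho_0(X,Y_n)\to\infty$.
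\end{proof}

To evaluate the formula, it helps to know which pair is extreme. Write $X\preceq Y$ if
\[
c_X(q)-c_X(p)\leq c_Y(q)-c_Y(p)\qquad\text{for all }0\leq p<q\leq1.
\]
Note that $\one\preceq Y$ for every shape $Y$.

\begin{lemma}
\label{lemma:compare}
If $X\preceq Y$ and $0<\lambda<1$, then $\min I_Y(\lambda)\leq\min I_X(\lambda)$ and $\max I_Y(\lambda)\leq\max I_X(\lambda)$.
\end{lemma}
\begin{proof}
Let $p=\min I_X(\lambda)$, and let $q$ be an optimal level for $Y$. If $q\leq p$, the first claim holds. Otherwise
\[
q-\rho p\leq\lambda(c_X(q)-c_X(p))\leq\lambda(c_Y(q)-c_Y(p)),
\]
so $p\in I_Y(\lambda)$. Next let $q=\max I_Y(\lambda)$, and let $p$ be an optimal level for $X$. If $p\geq q$, the second claim holds. Otherwise
\[
\rho q-p\geq\lambda(c_Y(q)-c_Y(p))\geq\lambda(c_X(q)-c_X(p)),
\]
so $q\in I_X(\lambda)$.
\end{proof}

Say that $\ff$ {\em approaches constants} if it has shapes $X_n$ with $\E|X_n-1|\to0$. For such families the formula involves only one distribution at a time. Define
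\begin{equation}
\label{eq:Phi}
\Phi_\alpha(Y):=\sup_{\substack{0<t<1-\alpha\\0\leq a\leq t}}\frac{\Delta+(1-b)a}{b\Delta+(1-b)t},
\qquad\text{where } b=t+\alpha,\quad\Delta=c_Y(t)-c_Y(a).
\end{equation}

\begin{corollary}
\label{cor:one}
$\PoF_\alpha(\ff)\leq\sup_Y\Phi_\alpha(Y)$, where $Y$ ranges over the shapes of $\ff$. Equality holds if $\ff$ approaches constants.
\end{corollary}
\begin{proof}
We first show that $\rho_\alpha(\one,Y)=\Phi_\alpha(Y)$. Both are at least 1, so fix $\rho>1$. We have $I_{\one}(\lambda)=[b,1]$, where $b=(1-\lambda)/(\rho-\lambda)$ ranges over $(0,1/\rho)$. This interval is within distance $\alpha$ of $I_Y(\lambda)$ exactly when $\max I_Y(\lambda)\geq t:=b-\alpha$. For $t\leq0$ this is automatic. For $t>0$ it is equivalent to
\[
\rho t-a\geq\lambda(c_Y(t)-c_Y(a))\qquad\text{for all }a\in[0,t].
\]
Indeed, if some optimal level is at least $t$, both conditions hold by concavity. If not, both say that $t\in I_Y(\lambda)$. After substituting $\lambda=(1-\rho b)/(1-b)$, the display says that the fraction in~\eqref{eq:Phi} is at most $\rho$. That fraction never exceeds $1/b$, so the values $b\geq1/\rho$ impose no further condition. Facts (A) and (B) now give the claim.

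If $\rho$ exceeds $\Phi_\alpha(X)$ and $\Phi_\alpha(Y)$, Lemma~\ref{lemma:compare} gives
\[
\min I_X(\lambda)\leq\min I_{\one}(\lambda)\leq\max I_Y(\lambda)+\alpha,
\]
and likewise with $X$ and $Y$ exchanged. So $\rho_\alpha(X,Y)\leq\rho$, which proves the upper bound.

Finally, let $\E|X_n-1|\to0$ and fix $\lambda\in(0,1)$. Since $g_{X_n}(1)\to1$, the numbers $\theta_n=\pi_{X_n}(\lambda)/(1-\lambda)\leq1$ tend to 1. Since $c_{X_n}(p)\geq p$, for large $n$ we have $r_{X_n}(\lambda,p)\geq\theta_nr_{\one}(\lambda,p)$ for all $p$. Hence $\sup_n\rho_\alpha(X_n,Y)\geq\rho_\alpha(\one,Y)$.
\end{proof}

\section{Results for specific families}
\label{sect:specific}

\subsection{Log-concave and increasing hazard rate distributions}

A demand $C$ is {\em new better than used in expectation} (NBUE) if $\E[(C-x)^+]\leq\E[C]\Pr[C>x]$ for all $x\geq0$. Log-concave densities have increasing hazard rates, and distributions with increasing hazard rates are NBUE~\cite{BP}. For an NBUE shape $Y$, the function $H(x)=\E[(Y-x)^+]$ satisfies $H'\leq-H$ almost everywhere. Thus
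\begin{equation}
\label{eq:nbue}
H(y)\leq e^{-(y-x)}H(x)\ \text{ for }y\geq x\geq 0,\qquad\text{and in particular }H(y)\leq e^{-y}.
\end{equation}
Taking $x=c_Y(a)$ and $y=c_Y(t)$ gives $\Delta\leq\ln\frac{1-a}{1-t}$, with equality for the exponential shape. The fraction in~\eqref{eq:Phi} increases with $\Delta$, because $t>ba$. Corollary~\ref{cor:one} therefore gives the first part of the next theorem.

\begin{theorem}
\label{thm:nbue}
Let $\ff$ be a family of NBUE distributions that contains an exponential distribution and approaches constants. Then $\PoF_\alpha(\ff)$ is given by~\eqref{eq:Phi} with $\Delta=\ln\frac{1-a}{1-t}$. In particular,
\[
\PoF_0(\ff)=\max_{0<t<1}\frac{1-(1-t)^2e^t}{t}\approx1.181.
\]
\end{theorem}
\begin{proof}
For $\alpha=0$, substitute $1-a=(1-t)e^\Delta$. The fraction becomes
\[
\frac1t\left(1-\frac{(1-t)^2e^\Delta}{\Delta+1-t}\right).
\]
It is largest at $\Delta=t$, which is allowed because $t\leq-\ln(1-t)$.
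\end{proof}

The theorem applies to the family of all log-concave demands, and to the Weibull or gamma distributions with shape parameter at least 1. Unlike in~\cite{DK}, the groups need not share a shape parameter.

\subsection{Bounded coefficient of variation}

Let $\omega(q)=c_Y(q)-q$ be the expected unused resource at availability $q$. It is convex and nondecreasing, with $\omega(0)=0$. Since $\E[Y^2]=\int2x\,dg_Y(x)=2\int_0^1c_Y$, we have $\mathrm{Var}(Y)=2\int_0^1\omega$. Rearranging~\eqref{eq:Phi} gives
\begin{equation}
\label{eq:waste}
\Phi_0(Y)-1=\sup_{a,t}\frac{(1-t)(\omega(t)-\omega(a))}{t(\Delta+1-t)}
=\sup_{a,t}\frac{1-t}{t}\cdot\frac{\kappa}{1+\kappa},
\qquad\kappa:=\frac{\omega(t)-\omega(a)}{1-a}.
\end{equation}
As in Scarf's inventory problem~\cite{Scarf}, the extreme distributions have two atoms.

\begin{lemma}
\label{lemma:kappa}
Fix $t\in(0,1)$. The largest value of $\kappa$ over all $a\in[0,t]$ and all shapes of variance at most $\sigma^2$ is
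\[
\sigma^2\max_{0\leq h<t}\frac{t-h}{(1-h)^3}=
\begin{cases}
\sigma^2t & t\leq1/3,\\
4\sigma^2/(27(1-t)^2) & t\geq1/3.
\end{cases}
\]
\end{lemma}
\begin{proof}
We may assume that $\omega(t)>\omega(a)$. Let $k$ be a subgradient of $\omega$ at $t$, and define $h$ by $k(t-h)=\omega(t)-\omega(a)$. Convexity gives $a\leq h<t$ and $\omega(q)\geq k(q-h)$ for all $q$. Hence $\sigma^2\geq k(1-h)^2$, and $\kappa\leq\sigma^2(t-h)/(1-h)^3$.

For equality, take $a=h$ and $k=\sigma^2/(1-h)^2$. Let $Y$ equal $h$ with probability $k/(1+k)$, and $1+k(1-h)$ otherwise. Its mean is 1, its variance is $\sigma^2$, and $\omega(q)=k(q-h)^+$. The best choice of $h$ is $\max\{0,(3t-1)/2\}$.
\end{proof}

\begin{theorem}
\label{thm:cv}
Let $\ff$ consist of all demands with coefficient of variation at most $\sigma$, where $\sigma>0$. Then
\[
\PoF_0(\ff)=1+\max\left\{\sigma^2,\ \max_{0\leq u\leq2/3}\frac{4\sigma^2u}{(1-u)(27u^2+4\sigma^2)}\right\}.
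\]
This equals $1+\sigma^2$ when $\sigma^2\geq(18\sqrt3-31)/4$, and it is $1+(1+o(1))\sigma/\sqrt{27}$ as $\sigma\to0$.
\end{theorem}
\begin{proof}
Use Corollary~\ref{cor:one}, and insert Lemma~\ref{lemma:kappa} into~\eqref{eq:waste}. The range $t\leq1/3$ gives $(1-t)\sigma^2/(1+\sigma^2t)$, whose supremum is $\sigma^2$. The range $t\geq1/3$ gives the second term, with $u=1-t$.

The second term is at most $\sigma^2$ exactly when $\sigma^2\geq u/(1-u)-27u^2/4$ on $[0,2/3]$. The right side is largest at $u=(2-\sqrt3)/3$, where it equals $(18\sqrt3-31)/4$. For small $\sigma$, note that $4\sigma^2u/(27u^2+4\sigma^2)$ has maximum $\sigma/\sqrt{27}$ at $u=2\sigma/\sqrt{27}$, and that values $u\geq\sqrt\sigma$ contribute only $O(\sigma^{3/2})$.
\end{proof}

\subsection{Binomial, normal and Poisson distributions}

These are the three examples of~\cite{MF}. For a standard normal $N$, let $S(z)=\E[(N-z)^+]$ and $W(z)=\E[(z-N)^+]$, and define
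\[
G(y,z):=\frac{S(z)\,(W(z)-W(y))}{z-y+S(z)},\qquad\gamma:=\sup_{y\leq z}G(y,z)\approx0.094.
\]

\begin{lemma}
\label{lemma:clt}
Let the shapes $Y_n$ have standard deviations $\sigma_n\to0$, and let $N_n=(Y_n-1)/\sigma_n$ converge in distribution to $N$. Then $\Phi_0(Y_n)=1+(\gamma+o(1))\sigma_n$.
\end{lemma}
\begin{proof}
Define $S_n,W_n,G_n$ from $N_n$ in the same way. Write $c_{Y_n}(a)=1+\sigma_ny$ and $c_{Y_n}(t)=1+\sigma_nz$. Then $t=1-\sigma_nS_n(z)$, and the first fraction in~\eqref{eq:waste} equals $\sigma_nG_n(y,z)/t$.

For $t\leq1/2$, Lemma~\ref{lemma:kappa} gives $\kappa\leq8\sigma_n^2t$, so the fraction is $O(\sigma_n^2)$. Since $W_n$ is 1-Lipschitz and $\E[N_n^2]=1$,
\[
G_n(y,z)\leq\min\{S_n(z),W_n(z)\}\leq\frac1{4|z|}.
\]
So for $t\geq1/2$ and $|z|\geq M$, the fraction is at most $\sigma_n/(2M)$.

The second moments are bounded, so $S_n\to S$ and $W_n\to W$ uniformly. On the region $|z|\leq M$, $y\leq z$, it follows that $G_n\to G$ and $t\to1$ uniformly. Each fixed pair $y\leq z$ comes from an admissible pair $(a,t)$ for large $n$. Letting $n\to\infty$ and then $M\to\infty$ proves the lemma.
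\end{proof}

\begin{theorem}
\label{thm:poisson}
Let $\ff_m$ be the Poisson distributions with mean at least $m$, or the binomial distributions with mean at least $m$, or the positive parts of normal variables whose mean is at least $\sqrt m$ standard deviations. As $m\to\infty$,
\[
\PoF_0(\ff_m)=1+\frac{\gamma+o(1)}{\sqrt m}.
\]
\end{theorem}
\begin{proof}
Each family approaches constants, so Corollary~\ref{cor:one} applies. Choose any member of $\ff_m$ along a sequence $m\to\infty$. Its coefficient of variation is at most $(1+o(1))/\sqrt m$. After passing to a subsequence, either Lemma~\ref{lemma:clt} applies or the members are binomials of bounded variance. In the second case the coefficient of variation is $O(1/m)$, and Theorem~\ref{thm:cv} gives $\Phi_0-1=O(1/m)$. This proves the upper bound.

For the lower bound, apply Lemma~\ref{lemma:clt} to the Poisson distribution of mean $m$, the binomial with $\lceil m^2\rceil$ trials and mean $m$, or the positive part of the normal with mean and variance $m$.
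\end{proof}

For these families, Theorem~\ref{thm:MF} combined with the tail estimates in~\cite{MF} requires $\alpha=\Omega(\sqrt{\ln m/m})$. Theorem~\ref{thm:poisson} allows no unfairness and removes the logarithm from the price.

\subsection{Power laws}

Let $\Pr[C>x]=(1+x)^{-\beta}$ with $\beta>1$, so that the mean is $\mu=1/(\beta-1)$. Its shape $X_\beta$ has $c'(q)=(1-q)^{-\beta/(\beta-1)}$, and so $X_{\beta'}\preceq X_\beta$ for $\beta\leq\beta'$. By Theorem~\ref{thm:main} and Lemma~\ref{lemma:compare}, the family with exponents in $[\beta_1,\beta_2]$, where $\beta_1>1$, has worst-case price exactly $\rho_\alpha(X_{\beta_1},X_{\beta_2})$. This is finite by Corollary~\ref{cor:finite}. If the exponents can approach 1, the shapes tend to 0 in probability, and the same corollary shows that $\PoF_0(\ff)=\infty$. Thus fixing the number of groups, as in~\cite{DK}, is needed exactly when the exponents are not bounded away from 1.

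\section{Results for shared stock}
\label{sect:share}

We now let the planner delay part of the decision. A bipartite graph joins groups to finitely many depots, and every group has at least one neighbor. A {\em plan} first divides the $R$ units among the depots. After seeing the demands, it serves $x_i\in[0,C_i]$ units to each group $i$ from its neighboring depots, possibly leaving stock unused. The availability of group $i$ is $q_i=\E[x_i]/\mu_i$, and the utilization is $\sum_i\E[x_i]$. A plan is $\alpha$-fair if all availabilities are within $\alpha$ of each other, and PoF is defined as before. The demands are now independent.

The answer for NBUE demands will be
\begin{equation}
\label{eq:Psi}
\Psi_\alpha:=\sup_{\substack{0<t<1-\alpha\\0\leq a\leq t}}\frac{D}{bD+(1-b)(t-ba)},
\quad\text{where } b=t+\alpha,\quad D=\ln\frac1{1-t}-b\ln\frac1{1-a}.
\end{equation}
Since $-\ln(1-q)-q$ is nonnegative and increasing, $D\geq t-ba>0$. Hence $\Psi_\alpha\geq1$.

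\subsection{The upper bound}

We shall shrink an efficient plan by a factor $b$ and spend the savings on private reserves for the groups that fall below $t=b-\alpha$. The supply left for a group by the others is random, and it depends on the graph in a complicated way. The next lemma gives a sufficient reserve that depends only on the group's original availability.

\begin{lemma}
\label{lemma:reserve}
Let $0<t<1-\alpha$ and $b=t+\alpha$. Suppose that $k>0$ satisfies $D\leq k(t-ba)$ for every $a\in[0,t]$. Let $X$ be an NBUE shape, let $A\geq0$ be independent of $X$, and let $q=\E[\min(X,A)]$. If $bq\leq t$, then
\[
\E\bigl[\min\bigl(X,\ b\min(X,A)+k(t-bq)\bigr)\bigr]\geq t.
\]
\end{lemma}
\begin{proof}
For a reserve $d\geq0$, put $s_0=e^{-d/(1-b)}$ and
\[
h_d(s):=\begin{cases}
bs+(1-b)s_0 & 0\leq s\leq s_0,\\
s^be^{-d} & s\geq s_0.
\end{cases}
\]
The first branch is the tangent to the second at $s_0$. So $h_d$ is concave, and $h_d(s)\geq s^be^{-d}$ for all $s\geq 0$.

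Fix $x\geq0$ and let $s=H(x)=\E[(X-x)^+]$. By~\eqref{eq:nbue}, $s\leq e^{-x}$. We claim that
\begin{equation}
\label{eq:short}
\E\bigl[(X-b\min(X,x)-d)^+\bigr]\leq h_d(s).
\end{equation}
If $d\leq(1-b)x$, the variable on the left equals $((1-b)X-d)^++b(X-x)^+$. Its mean is at most $(1-b)s_0+bs$, which is $h_d(s)$ because $s\leq e^{-x}\leq s_0$. If $d>(1-b)x$, the left side equals $H(bx+d)$, and~\eqref{eq:nbue} gives
\[
H(bx+d)\leq s\,e^{(1-b)x-d}\leq s^be^{-d}\leq h_d(s).
\]
This proves~\eqref{eq:short}. Now condition on $A$. Since $\E[H(A)]=1-q$, Jensen's inequality shows that the expected unmet demand with reserve $d$ is at most $h_d(1-q)$.

With $s=1-q$, the reserve in the lemma is $d(s)=k(bs-\alpha)$. It remains to prove that
\[
\chi(s):=h_{d(s)}(s)\leq1-t\qquad\text{for }\alpha/b\leq s\leq1.
\]
The breakpoint $s_0(s)=e^{-d(s)/(1-b)}$ decreases strictly from 1 on this interval. So it equals $s$ at a unique point $s_1$.

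Let $s\geq s_1$, so that $\chi(s)=s^be^{-d(s)}=s^bs_0(s)^{1-b}\leq s$. This suffices if $s\leq1-t$. If $s>1-t$, the hypothesis with $a=1-s$ gives $d(s)\geq b\ln s-\ln(1-t)$, and again $\chi(s)\leq1-t$.

On $[\alpha/b,s_1]$, the function $\chi(s)=bs+(1-b)s_0(s)$ is convex. It equals $1-t$ at the left end and is at most $1-t$ at the right end, so it is at most $1-t$ throughout.
\end{proof}

\begin{lemma}
\label{lemma:share-upper}
For independent NBUE demands and any graph, $\PoF(\alpha)\leq\Psi_\alpha$.
\end{lemma}
\begin{proof}
Fix $\rho>\Psi_\alpha$ and any placement of the stock. The vectors that can be delivered from it form a polymatroid. Serve the groups in index order: let $A_i$ be the largest amount for which $(x_1,\ldots,x_{i-1},A_i,0,\ldots,0)$ can be delivered, and put $x_i=\min(C_i,A_i)$. The result is maximal among the deliverable vectors bounded by the demands. In a polymatroid all such maximal vectors have the same sum~\cite{Edmonds}, so this rule is optimal for the placement. Moreover, $A_i$ depends only on $C_1,\ldots,C_{i-1}$ and is independent of $C_i$.

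Let $q_i$ be the availabilities of this plan and $U\leq R$ its utilization. We may assume that $U>0$. It suffices to construct an $\alpha$-fair plan with utilization $U/\rho$. By the intermediate value theorem, some $b\in(0,1/\rho]$ satisfies
\[
\sum_i\mu_iz_i=U/\rho,\qquad\text{where }z_i:=\max(bq_i,t),\quad t:=b-\alpha.
\]
All $z_i$ lie in $[t,b]$, so we only need to achieve these availabilities. If $z_i=bq_i$ for all $i$, serve $bx_i$.

Otherwise $t>0$ and $\rho b<1$. Put $k=\rho(1-b)/(1-\rho b)$. The fraction in~\eqref{eq:Psi} is at most $\rho$, which rearranges to $D\leq k(t-ba)$ for all $a\in[0,t]$. Multiply the stock of every depot by $b$. For each group $i$, add a reserve of $\mu_id_i$ units at one of its depots, where $d_i=k(z_i-bq_i)$. The total stock is
\[
bR+k(U/\rho-bU)=bR+(1-b)U\leq R,
\]
and any remainder can be placed arbitrarily. This stock can serve $x_i'=\min(C_i,\,bx_i+\mu_id_i)$ to all groups simultaneously. We have $\E[x_i']\geq\mu_iz_i$: this is immediate if $z_i=bq_i$, and it follows from Lemma~\ref{lemma:reserve} otherwise. Multiplying each $x_i'$ by a suitable constant in $[0,1]$ gives availability exactly $z_i$.
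\end{proof}

\subsection{The lower bound and the value of PoF}

\begin{lemma}
\label{lemma:share-lower}
For every $\rho<\Psi_\alpha$, some instance with constant and exponential demands has $\PoF(\alpha)>\rho$.
\end{lemma}
\begin{proof}
By continuity, it suffices to approach the fraction in~\eqref{eq:Psi} for $0<a<t<1-\alpha$. Put
\[
c(q)=-\ln(1-q),\qquad x=c(a),\qquad m=x-a,\qquad w=\frac{c(t)-x}{1-b}.
\]
There are $n$ exponential groups of mean 1, each joined only to its own depot. A group with constant demand $nm$ is joined to all these $n$ depots. A last group, with constant demand $nw$, has a separate depot. Let $R=n(x+w)$.

Place $x$ units at each of the first $n$ depots and $nw$ at the last. Each exponential group leaves $m$ units on average, so the shared group can collect $nm-O(\sqrt n)$ units in expectation. Hence $\OPT\geq n(x+w)-O(\sqrt n)$.

In an $\alpha$-fair plan, let $p$ be the average availability of the exponential groups. Every availability is at most $p+\alpha$. If $p\leq t$, the utilization is at most $n(t+b(m+w))$. Now let $p\geq t$. By convexity of $c$, the first $n$ depots hold at least $nc(p)$ units. So the utilization is at most
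\[
n\bigl(p+(p+\alpha)m+x+w-c(p)\bigr).
\]
This is nonincreasing for $p\geq t$, since $m\leq c(t)\leq t/(1-t)$. At $p=t$ it equals $n(t+b(m+w))$. As $n\to\infty$, the resulting lower bound on PoF tends to
\[
\frac{x+w}{t+b(m+w)}=\frac{D}{bD+(1-b)(t-ba)},
\]
where we used $x+w=D/(1-b)$.
\end{proof}

The bound on fair plans used only the means of the two constant groups. Giving these groups shape $X$ instead lowers $\OPT$ by at most $n(m+w)\E|X-1|$, so nearly constant demands work as well. Together, Lemmas~\ref{lemma:share-upper} and~\ref{lemma:share-lower} give the exact value.

\begin{theorem}
\label{thm:share}
Let $\ff$ be as in Theorem~\ref{thm:nbue} and closed under scaling; for example, let $\ff$ be all log-concave demands. With shared stock, the supremum of $\PoF(\alpha)$ over all graphs, all $R$ and all independent demands from $\ff$ is $\Psi_\alpha$. In particular,
\[
\Psi_0=\max_{0<t<1}\frac{1}{t+e(1-t)^{1+1/t}}\approx1.196.
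\]
\end{theorem}
\begin{proof}
Only the last formula remains. For $\alpha=0$ and $s=1-a$, the fraction in~\eqref{eq:Psi} is $D/(t(D+(1-t)s))$, where $D=t\ln s-\ln(1-t)$. It increases with $D/s$, which is largest at $s=e(1-t)^{1/t}$, where $D=t$. This point lies in $[1-t,1]$ because $t\leq-\ln(1-t)\leq t/(1-t)$.
\end{proof}

\end{document}
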